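\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\col}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Sharp chi-square approximation for nested loglinear models with linear constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mart\'{\i}n and Pardo showed that the $\phi$-divergence statistics comparing two nested loglinear models with linear constraints (LMLC) have a chi-square limit. We bound the Kolmogorov distance from this limit under Poisson, multinomial and product-multinomial sampling. Earlier bounds of order $1/N$ require Pearson's statistic, a simple hypothesis and at least five degrees of freedom. We show that the curvature of a composite null model removes the restriction on the number $d$ of degrees of freedom. If an explicit curvature form has rank at least two, the distance is $O(1/N)$ at almost every parameter value, for every $d\ge1$. Uniformly on compact sets it is $O(N^{-\min\{1,(d+1)/4\}})$, up to a logarithm when $d=3$. Lower bounds show that the exponents are best possible, and that the first result fails for rank one. The results cover the usual tests of independence, including the $2\times2$ table.
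\end{abstract}

\section{Introduction}

Let $n=(n_1,\dots,n_k)^T$ be a contingency table with mean $Np$, where $p$ is fixed and $N\to\infty$. A loglinear model with linear constraints (LMLC) places $\log p$ in a linear space and $p$ in an affine space. Haber and Brown \cite{HB} studied these models by maximum likelihood, and Cressie and Pardo \cite{CP} brought $\phi$-divergences into loglinear modeling. Mart\'{\i}n and Pardo \cite{MP} combined the two. Their main theorem says that a $\phi$-divergence statistic $T$ comparing two nested LMLC converges in law to $\chi^2_d$, where $d$ is the difference of dimensions. It gives no bound for
\[
\Delta_N(p)=\sup_{x}\left|{\Pr}_p(T\le x)-K_d(x)\right|,\qquad K_d(x)=\Pr(\chi^2_d\le x).
\]

The difficulty in bounding $\Delta_N$ is that $n$ lies on a lattice. For Pearson's statistic and a simple hypothesis, Yarnold \cite{Y}, building on Esseen \cite{Es}, obtained $O(N^{-d/(d+1)})$. G\"otze and Ulyanov \cite{GU} reached $O(1/N)$ for $d\ge5$ through the lattice point theorem of G\"otze \cite{G}. For the other power divergences, still with a simple hypothesis, the exponents in \cite{UZ,As,AZU} are smaller than one. The order $1/N$ is available for smooth test functions (Gaunt \cite{Ga}) and, up to logarithms, for randomized statistics (Puchkin and Ulyanov \cite{PU}, who also survey these results). For composite hypotheses, Anastasiou and Reinert \cite{AR} bound the error for the likelihood ratio by $O(N^{-1/2})$ on smooth test functions, and Taneichi and Sekiya \cite{TS} compute the continuous part of the expansion for tests of independence. We know of no Kolmogorov bound of order $1/N$ in the literature for these statistics when $d\le4$. That range contains the smallest tables and the one-step reductions of \cite{MP}, which have $d=1$.

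In this paper we attach a curvature form to each direction being tested. Suppose that these forms have rank at least two. Our main result, Theorem \ref{Tae}, is that
\[
\Delta_N(p)=O(1/N)\quad\text{for almost every $p$ in the null model, for every $d\ge1$.}
\]
It follows from an explicit Diophantine criterion on $p$. Uniformly in $p$ we obtain the orders $N^{-1/2}$, $N^{-3/4}$, $N^{-1}\log N$ and $N^{-1}$ for $d=1$, $2$, $3$ and $d\ge4$, and none of these exponents can be improved. With rank at least three, Bartlett's correction reduces the error of the likelihood ratio test to $O(N^{-1-\eta})$, $\eta>0$, almost everywhere. Whether this correction helps with discrete data was questioned by Frydenberg and Jensen \cite{FJ}.

The mechanism is as follows. The counts fluctuate by about $\sqrt N$, and over this distance a curved null model dilated by $N$ bends by about one lattice spacing. The fluctuation of the estimated nuisance parameters therefore damps the high lattice frequencies. A Diophantine condition takes care of the low ones. The scheme of smoothing, Poisson summation and stationary phase is the classical one for lattice points in convex bodies (Hlawka \cite{H}). Diophantine conditions have been used in Edgeworth expansions for sums of discrete variables by Decrouez and Hall \cite{DH}, Angst and Poly \cite{AP} and Dolgopyat and Fernando \cite{DF}.

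Section \ref{S2} introduces the models and their curvature. Section \ref{S3} studies the estimators and gives a normal form for $T$. The upper and lower bounds are proved in Section \ref{S4}. In Section \ref{S5} they are applied to hierarchical models, quasi-symmetry and marginal homogeneity.

\section{Basic notation and definitions}\label{S2}

Let $c\ge0$ be the number of multinomial subtables and $X_0$ the $k\times c$ matrix of their indicators. If $c=0$, the counts are independent Poisson variables, $N$ is an integer scale factor and $p$ need not sum to one. If $c\ge1$, the totals are $X_0^Tn=Na_0$ with $a_0$ fixed, and $N$ runs through the integers for which $Na_0$ is integral. Put
\[
\mathcal A=\{q:X_0^Tq=a_0\},\qquad E=\ker X_0^T,\qquad \kappa=\dim E=k-c,\qquad\Lambda=E\cap\Z^k .
\]
We write $\col(X)$ for the column space of $X$ and $D_p$ for the diagonal matrix of $p$.

\begin{definition}
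Two nested LMLC are sets $M_2\subset M_1$ of the form
\[
M_j=\{p\in\mathcal A\cap(0,\infty)^k:\ \log p\in\col(X_j),\ C_j^Tp=a_j\}.
\]
Here $X_j$ has full column rank $t_j$, the space $\col(X_j)$ contains the constants and $\col(X_0)$, and $L_j=(X_0,C_j)$ has full column rank $c+r_j$. A point $p\in M_2$ is \emph{regular} if $X_j^TD_pL_j$ has rank $c+r_j$ for $j=1,2$. The set of regular points is denoted by $M$.
\end{definition}

Regularity is implicit in \cite{MP}, where it is needed for the inverse matrices in the expansion of the estimator. Near a regular point, $M_j$ is a smooth manifold of dimension $t_j-c-r_j$, with tangent space $\T_j=D_p\col(X_j)\cap\ker L_j^T$. We assume that $d=t_1-t_2+r_2-r_1\ge1$. The \emph{goodness-of-fit} case is $t_1=k$, $r_1=0$. There $d=k-t_2+r_2$, which corrects the value $k-t_2+c$ printed in the goodness-of-fit theorem of \cite{MP}. ``Almost every'' refers to Lebesgue measure in the charts of $M$.

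Let $D_\phi(q,m)=\sum_im_i\phi(q_i/m_i)$, with $\phi$ convex, $\phi(1)=\phi'(1)=0$ and $\phi''(1)>0$. We assume that every $\phi$ used is $C^\infty$ near $1$, as all power divergences are. The choice $\phi(x)=x\log x-x+1$ gives $D_{Kull}$. Let $\widehat q_j(q)$ minimize $D_{\phi_2}(q,\cdot)$ over $M_j$. The statistics of \cite{MP} are $T=NF(n/N)$, where $F(q)$ is either of
\begin{equation}\label{stat}
\frac{2}{\phi_1''(1)}D_{\phi_1}(\widehat q_1,\widehat q_2),\qquad
\frac{2}{\phi_2''(1)}\bigl(D_{\phi_2}(q,\widehat q_2)-D_{\phi_2}(q,\widehat q_1)\bigr).
\end{equation}
We put $T=\infty$ if a minimizer fails to exist or to be unique. The second form with $D_{Kull}$ is the likelihood ratio statistic $G^2$. Unless $G^2$ is specified, the results hold for every statistic in (\ref{stat}).

For $p\in M$ we use the inner product $\ip{z}{z'}=\sum_iz_iz_i'/p_i$, with its norm and volume. Let $V$ be the orthogonal complement of $\T_2$ in $\T_1$, so that $\dim V=d$, and let $V^\perp$ be the complement of $V$ in $E$.

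\begin{definition}
The \emph{curvature form} in the direction $v\in V$ is the symmetric form on $\T_2$ given by $B_v(y,y)=\ip{v}{\gamma''(0)}$, where $\gamma$ is a curve in $M_2$ with $\gamma(0)=p$ and $\gamma'(0)=y$. We denote by $\rho_-(p)$ and $\rho_+(p)$ the smallest and the largest rank of $B_v$ over $v\ne0$.
\end{definition}

Thus $B_v$ is a component of the second fundamental form of $M_2$. It is linear in $v$, and $\rho_\pm$ are lower semicontinuous. To compute it, note that $v\perp\T_2$ gives $v=v^\circ+D_pL_2\mu$ with $X_2^Tv^\circ=0$. Also $L_2^T\gamma''(0)=0$ and $\gamma''(0)-(y_i^2/p_i)_i\in D_p\col(X_2)$. Hence
\begin{equation}\label{curv}
B_v(D_pu,D_pu')=\sum_{i=1}^kv_i^\circ u_iu_i',\qquad D_pu,\ D_pu'\in\T_2 .
\end{equation}
When $r_2=0$ we have $v^\circ=v$.

\begin{definition}
Let $\Lambda^*=\{\nu\in E:\ip{\nu}{z}\in\Z\text{ for all }z\in\Lambda\}$. The point $p$ is \emph{of type} $\tau>0$ if there is $c_0>0$ such that $\dist(\nu,V)\ge c_0|\nu|^{-\tau}$ for all $\nu\in\Lambda^*\setminus\{0\}$.
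\end{definition}

Throughout, $N$ is large, $\eps=N^{-1/2}$, $e(x)=e^{2\pi ix}$, $\widehat f(\nu)=\int f(z)e(-\ip{\nu}{z})\,dz$, and $\varphi$ is a standard normal density. A frequency is always decomposed as
\[
\nu=\xi+\beta,\qquad\xi\in V,\quad\beta\in V^\perp .
\]
The symbol $\lesssim$ hides constants independent of $N$, of frequencies and of radii. A family of functions is \emph{$\mathcal S$-bounded} if each Schwartz seminorm is bounded on it.

\section{Minimum $\phi$-divergence estimators and a normal form}\label{S3}

We first show that the estimators are smooth functions of the data.

\begin{lemma}\label{Lest}
Let $p\in M$. For $q\in\mathcal A$ near $p$, the minimizer $\widehat q_j(q)$ exists, is unique and is $C^\infty$. It equals $q$ when $q\in M_j$, and its differential at $p$ is the orthogonal projection onto $\T_j$.
\end{lemma}

\begin{proof}
The function $m_i\mapsto m_i\phi_2(q_i/m_i)$ is convex and nonnegative, and it vanishes at $q_i$ with positive second derivative. So, uniformly for $q$ near $p$, $D_{\phi_2}(q,\cdot)$ is bounded away from zero outside any given neighborhood of $p$. Since $D_{\phi_2}(q,p)\to0$ as $q\to p$ and $M_j$ is closed in $(0,\infty)^k$, minimizers exist and tend to $p$. Moreover, for every $\phi$,
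\begin{equation}\label{quad}
D_\phi(p+z,p+z')=\tfrac12\phi''(1)|z-z'|^2+O(|z|^3+|z'|^3).
\end{equation}
Thus the Hessian in a chart of $M_j$ is positive definite at $q=m=p$. The implicit function theorem gives uniqueness and smoothness, and (\ref{quad}) gives the differential.
\end{proof}

The next result is a form of the Morse--Bott lemma. It makes the statistic exactly a squared norm.

\begin{theorem}\label{Tnf}
Let $p\in M$. There is a smooth diffeomorphism $\Gamma(w,y)=w+y+Q(w,y)$ between neighborhoods of $0$ in $E=V\oplus V^\perp$, with $Q(w,y)\in V$ and $Q=O(|w|^2+|y|^2)$, such that
\[
F(p+\Gamma(w,y))=|w|^2 .
\]
For $v\in V$, the Hessian $\widetilde B_v$ of $y\mapsto\ip{v}{Q(0,y)}$ at $0$ restricts to $B_v$ on $\T_2$. In the goodness-of-fit case, $y\mapsto p+\Gamma(0,y)$ parametrizes $M_2$ near $p$.
\end{theorem}

\begin{proof}
By Lemma \ref{Lest} and (\ref{quad}), $F$ is smooth and nonnegative near $p$, and its quadratic part is the squared norm of the projection onto $V$. Since $\widehat q_1$ is a submersion onto $M_1$, the set $Z=\{q:\widehat q_1(q)\in M_2\}$ is locally a manifold with tangent space $V^\perp$ at $p$. It contains $M_2$, and equals $M_2$ in the goodness-of-fit case. Write $Z=\{p+y+\zeta(y)\}$ with $\zeta(y)\in V$ and $\zeta(y)=O(|y|^2)$.

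On $Z$ we have $\widehat q_1=\widehat q_2$, so $F$ and its gradient vanish there. Taylor's formula in $u\in V$ gives
\[
F(p+y+\zeta(y)+u)=\ip{u}{A(u,y)u},
\]
with $A$ smooth, symmetric and $A(0,0)=I$. Put $w=A(u,y)^{1/2}u$, solve for $u=u(w,y)$, and take $Q=\zeta(y)+u(w,y)-w$. Then $Q(0,y)=\zeta(y)$. The claim about the Hessian follows by differentiating twice a curve in $M_2\subset Z$.
\end{proof}

These constructions depend smoothly on $p$. Consequently the constants in Sections \ref{S41}--\ref{S43} are locally uniform in $p\in M$.

\section{Accuracy of the $\phi$-divergence test statistics}\label{S4}

\subsection{The continuous term}\label{S41}

Let $q_0$ put the total $a_{0h}$ in the first cell of the $h$-th subtable and zero elsewhere ($q_0=0$ if $c=0$). Then $z=\eps(n-Np)$ lies in the shifted lattice $\Lambda_N=\eps N(q_0-p)+\eps\Lambda$. Let $|\Lambda|$ be the covolume of $\Lambda$. By Stirling's formula, for $q=n/N$ near $p$,
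\[
{\Pr}_p(n)=\eps^\kappa|\Lambda|\,\bigl(s_0(q)+\eps^2s_1(q)\bigr)\,e^{-D_{Kull}(q,p)/\eps^2}\bigl(1+O(\eps^4)\bigr),
\]
with $s_0>0$ and $s_1$ smooth. (For $c\ge1$, divide the Poisson probability by that of the totals.) Take a smooth cutoff $0\le\vartheta\le1$, equal to one near $0$ and supported in a sufficiently small ball, and put
\[
f_\eps(z)=\vartheta(\eps z)\,(s_0+\eps^2s_1)(p+\eps z)\,e^{-D_{Kull}(p+\eps z,p)/\eps^2}\ge0 .
\]
Let $\Gamma_\eps(w,y)=\eps^{-1}\Gamma(\eps w,\eps y)$, let $W_\eps$ be the first component of $\Gamma_\eps^{-1}$, and let $g_\eps=(f_\eps\circ\Gamma_\eps)\det\Gamma_\eps'$. On the support of $f_\eps$, the function $\eps^{-2}D_{Kull}(p+\eps z,p)$ is $\gtrsim|z|^2$ and its derivatives are $O(1+|z|)$. Hence each derivative of $f_\eps$ and of $g_\eps$ has a Gaussian bound independent of $\eps$. If $Q_0$ is the quadratic part of $Q$, then
\begin{equation}\label{Qe}
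\Gamma_\eps=w+y+\eps Q_\eps,\qquad Q_\eps=Q_0+\eps Q^\sharp_\eps ,
\end{equation}
where each derivative of $Q^\sharp_\eps$ has a polynomial bound independent of $\eps$ on the support of $g_\eps$.

The event $\vartheta(\eps z)\ne1$ has exponentially small probability. So, uniformly in $|\Psi|\le1$,
\begin{equation}\label{loc}
\E\,\Psi(\sqrt T)=\eps^\kappa|\Lambda|\sum_{z\in\Lambda_N}f_\eps(z)\Psi(|W_\eps(z)|)+O(\eps^4).
\end{equation}
For a Schwartz function $f$, Poisson's formula reads
\begin{equation}\label{poi}
\eps^\kappa|\Lambda|\sum_{z\in\Lambda_N}f(z)=\sum_{\nu\in\Lambda^*}e(N\alpha_\nu)\widehat f(\nu/\eps),\qquad\alpha_\nu=\ip{\nu}{q_0-p}.
\end{equation}
For an $\mathcal S$-bounded family, the terms $\nu\ne0$ sum to $O(\eps^m)$ for every $m$. In particular $\int g_\eps=1+O(\eps^4)$. The \emph{continuous term} and the \emph{lattice term} are
\[
\Xi_N(R)=\int_{|w|\le R}g_\eps(w,y)\,dw\,dy,\qquad
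\mathcal E_N=\sup_{R\ge0}\bigl|{\Pr}_p(T\le R^2)-\Xi_N(R)\bigr| .
\]
The functions $\Xi_N$ are uniformly Lipschitz on $\R$. The following lemma adapts the usual argument for continuous data \cite{BC,BG}.

\begin{lemma}\label{Lcont}
Uniformly in $x\ge0$ we have $\Xi_N(\sqrt x)=K_d(x)+O(\eps^2)$, so that $\Delta_N\le\mathcal E_N+O(\eps^2)$. For $G^2$ there is a smooth function $b$ on $M$, the Bartlett factor, such that
\begin{equation}\label{bart}
\Xi_N(\sqrt x)=K_d(x)-\eps^2\frac{b(p)}{d}\,xK_d'(x)+O(\eps^3),\qquad
\int|w|^2g_\eps=d+\eps^2b(p)+O(\eps^3).
\end{equation}
\end{lemma}

\begin{proof}
Taylor's formula in $\eps$ and $\int g_\eps\to1$ give $g_\eps=\varphi\,(1+\eps P_1+\eps^2P_2)$, up to $O(\eps^3)$ times a Gaussian. The polynomials $P_1,P_2$ depend smoothly on $p$. The expression defining $g_\eps$ is invariant under $(\eps,w,y)\mapsto-(\eps,w,y)$, so $P_1$ is odd. This proves the first claim.

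For $G^2$ consider
\[
D_{Kull}(q,p)-\tfrac12F(q)=\bigl(D_{Kull}(q,p)-D_{Kull}(q,\widehat q_2)\bigr)+D_{Kull}(q,\widehat q_1)\ge0 .
\]
This function vanishes on $\{q\in M_1:\widehat q_2(q)=p\}$, a manifold with tangent space $V$. Its quadratic part is half the squared norm of the projection onto $V^\perp$. The argument of Theorem \ref{Tnf}, with $V$ and $V^\perp$ exchanged, writes it as $|y'|^2/2$, where $(w,y')$ are local coordinates. After rescaling, the density in these coordinates is $\varphi(w,y')\,(j_0+\eps^2j_1)(\eps w,\eps y')$ with smooth $j_0,j_1$. Its term of order $\eps^2$ is $\varphi$ times a polynomial of degree at most two.

Integrating over $y'$ and over spheres in $w$, we find for $|w|^2$ the density $K_d'(x)(1+\eps^2(b_1+b_2x))$, up to an error whose mass and first moment are $O(\eps^3)$. The total mass forces $b_1=-db_2$. Since $\int_0^x(t-d)K_d'(t)\,dt=-2xK_d'(x)$, (\ref{bart}) holds with $b=2db_2$.
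\end{proof}

\subsection{The lattice term}\label{S42}

We need two estimates for oscillatory integrals, one for the nuisance directions and one for the tested directions.

\begin{lemma}\label{Lgauss}
Let $G$ range over an $\mathcal S$-bounded family on $\R^s$, and let $m\ge0$ be an integer. Uniformly over symmetric matrices $B$ and vectors $l$,
\[
\Bigl|\int G(y)\,e\bigl(-\tfrac12y^TBy-l^Ty\bigr)dy\Bigr|\lesssim\det(I+B^2)^{-1/4}\Bigl(1+\frac{|l|}{1+\|B\|}\Bigr)^{-m}.
\]
\end{lemma}

\begin{proof}
After a rotation, $B$ is diagonal with entries $\sigma_i$. Apply Parseval's identity in the variables with $|\sigma_i|\ge1$. In these variables the Fourier transform of the exponential has constant modulus $\prod|\sigma_i|^{-1/2}$. Integrating over the other variables gives the case $m=0$. By integration by parts, multiplying the integral by $l_j$ amounts to replacing $G$ by $\partial_jG/(2\pi i)-\sigma_jy_jG$. After division by $1+\|B\|$ this is again $\mathcal S$-bounded, and induction on $m$ finishes the proof.
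\end{proof}

\begin{lemma}\label{Lball}
Let $\lambda\ge1$, and suppose that $|\partial^\alpha a(w)|\le\lambda^{|\alpha|/2}(1+|w|)^{-d-1}$ on $\R^d$ for $|\alpha|\le2d$. Then, uniformly in $R>0$,
\[
\Bigl|\int_{|w|\le R}a(w)e(-\lambda w_1)\,dw\Bigr|\lesssim\lambda^{-(d+1)/2}.
\]
\end{lemma}

\begin{proof}
Integrate by parts $d+1$ times in $w_1$. The remaining volume integral is $O(\lambda^{-(d+1)/2})$. The boundary terms are constant multiples of
\[
\lambda^{-1-j/2}R^{d-1}\int_{|u|=1}h_j(u)e(-\mu u_1)\,du,\qquad
h_j(u)=\lambda^{-j/2}u_1\,(\partial_1^ja)(Ru),
\]
where $\mu=\lambda R$ and $0\le j\le d$. If $d=1$ or $\mu\le1$, the trivial bound suffices.

Otherwise the derivatives of $h_j$ of order $i\le d$ are $\lesssim A\mu^{i/2}$, with $A=(1+R)^{-d/2-1}$. Cut off smoothly the two caps of radius about $\mu^{-1/2}$ around the poles $u_1=\pm1$. They contribute $O(A\mu^{-(d-1)/2})$ to the integral over the sphere. At distance $t\gtrsim\mu^{-1/2}$ from the poles, the spherical gradient of $u_1$ has length of order $t$. Each integration by parts along it therefore gains a factor $(\mu t)^{-1}(\mu^{1/2}+t^{-1})\lesssim(\mu^{1/2}t)^{-1}$. After $d$ steps, the rest of the sphere contributes
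\[
\lesssim A\int_{\mu^{-1/2}}^\infty(\mu^{1/2}t)^{-d}t^{d-2}\,dt\lesssim A\mu^{-(d-1)/2}.
\]
Finally, $R^{d-1}A\mu^{-(d-1)/2}\le\lambda^{-(d-1)/2}$.
\end{proof}

The next theorem is the source of all our upper bounds. Curvature enters through the factor
\[
\omega(\xi)=\det(I+B_\xi^2)^{-1/4},\qquad\xi\in V .
\]
Fix a smooth probability density $\psi$ supported in the unit ball of $E$, and write $Y=1+\eps|\nu|$.

\begin{theorem}\label{Tkey}
For every $m$ there is $m_1$ such that, for $0<\delta\le\eps$,
\begin{equation}\label{key}
\mathcal E_N\lesssim\delta+\eps^4+\sum_{\nu\in\Lambda^*\setminus\{0\}}|\widehat\psi(\delta\nu/\eps)|\,Y^{m_1}
\Bigl(\frac{\eps}{|\nu|}\Bigr)^{(d+1)/2}\omega(\xi)\Bigl(1+\frac{|\beta|}{\eps|\nu|}\Bigr)^{-m}.
\end{equation}
\end{theorem}

\begin{proof}
Let $f_{\eps,R}=f_\eps\mathbf 1\{|W_\eps|\le R\}$ and $\psi_\delta=\delta^{-\kappa}\psi(\cdot/\delta)$. The map $W_\eps$ is $2$-Lipschitz on a ball containing the supports of $f_\eps$ and $f_\eps*\psi_\delta$. Hence
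\[
f_{\eps,R-2\delta}*\psi_\delta\le(f_\eps*\psi_\delta)\mathbf 1\{|W_\eps|\le R\}\le f_{\eps,R+2\delta}*\psi_\delta .
\]
Also, $f_\eps*\psi_\delta-f_\eps$ is $O(\delta)$ times a Gaussian. By (\ref{loc}), (\ref{poi}) and the Lipschitz property of $\Xi_N$,
\begin{equation}\label{smooth}
\mathcal E_N\lesssim\delta+\eps^4+\sum_{\nu\ne0}|\widehat\psi(\delta\nu/\eps)|\,\sup_R|\widehat f_{\eps,R}(\nu/\eps)| .
\end{equation}
By (\ref{Qe}), $\widehat f_{\eps,R}(\nu/\eps)=\int_{|w|\le R}a(w)e(-\ip{\xi}{w}/\eps)\,dw$, where
\begin{equation}\label{amp}
a(w)=\int_{V^\perp}g_\eps(w,y)\,e\bigl(-\ip{\beta}{y}/\eps-\ip{\xi}{Q_\eps(w,y)}\bigr)dy .
\end{equation}
We claim that for every $m$ there is $m_2$ such that, for $|\alpha|\le2d$,
\begin{equation}\label{der}
|\partial^\alpha a(w)|\lesssim|\nu|^{|\alpha|}(1+|w|)^{-d-1}\,Y^{m_2}\,\omega(\xi)\Bigl(1+\frac{|\beta|}{\eps|\nu|}\Bigr)^{-m}.
\end{equation}
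Since $|\nu|\gtrsim1$, differentiating (\ref{amp}) replaces $g_\eps$ by $|\nu|^{|\alpha|}$ times an $\mathcal S$-bounded function of $(w,y)$. Move the factor $e(-\eps\ip{\xi}{Q_\eps^\sharp})$ into this amplitude. Each of its $y$-derivatives costs at most $Y$ times a polynomial, and Lemma \ref{Lgauss} uses finitely many derivatives. Up to a term free of $y$, the remaining phase is $-\frac12\widetilde B_\xi(y,y)-\ip{l}{y}$, with $\|\widetilde B_\xi\|\lesssim|\nu|$ and $|l-\beta/\eps|\lesssim|\nu||w|$. Thus
\[
1+\frac{|\beta|}{\eps|\nu|}\lesssim(1+|w|)\Bigl(1+\frac{|l|}{1+\|\widetilde B_\xi\|}\Bigr),
\]
and the powers of $1+|w|$ are absorbed by the decay of the amplitude. Restricting a form to a subspace does not increase its singular values, so $\det(I+\widetilde B_\xi^2)^{-1/4}\le\omega(\xi)$. Lemma \ref{Lgauss} now gives (\ref{der}).

If $|\xi|\ge|\nu|/2$, put $\lambda=|\xi|/\eps$. Then $|\nu|^2\le2Y\lambda$, so $|\nu|^{|\alpha|}\lesssim Y^d\lambda^{|\alpha|/2}$ in (\ref{der}). Lemma \ref{Lball} bounds the term of (\ref{smooth}) by that of (\ref{key}).

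If $|\xi|<|\nu|/2$, then $|\beta|/(\eps|\nu|)\ge1/(2\eps)$. Integrate (\ref{der}) with $\alpha=0$ and with $m+d+1$ in place of $m$. This gains a factor $\eps^{d+1}\le(\eps/|\nu|)^{(d+1)/2}Y^{(d+1)/2}$, which again suffices.
\end{proof}

\subsection{Uniform rates}\label{S43}

We first sum (\ref{key}) without any arithmetic information on $p$. Sums over $H$ run through the values $H=2^j\min_{\nu\ne0}|\nu|$, $j\ge0$, and the \emph{shell} $H$ consists of the $\nu\in\Lambda^*$ with $H\le|\nu|<2H$.

\begin{theorem}\label{Tunif}
Let $U\subset M$ be compact.\\
a) For all nested LMLC, $\sup_U\Delta_N\lesssim N^{-d/(d+1)}$.\\
b) If $\rho_-\ge2$ or $\rho_+\ge3$ at each point of $U$, then
\[
\sup_U\Delta_N\lesssim
\begin{cases}
N^{-1/2},&d=1,\\
N^{-3/4},&d=2,\\
N^{-1}\log N,&d=3,\\
N^{-1},&d\ge4.
\end{cases}
\]
c) If $d=3$ and $\rho_-\ge3$ on $U$, then $\sup_U\Delta_N\lesssim N^{-1}$.
\end{theorem}

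\begin{proof}
Let $\Omega(H)=\int_{\xi\in V,\,|\xi|\le H}\omega(\xi)\,d\xi$. The function $\omega(\xi)(1+|\beta|)^{-\kappa-1}$ changes by a bounded factor under bounded shifts of $\nu$, because the eigenvalues of $B_\xi$ are Lipschitz in $\xi$. Its sum over the shell $H$ is therefore $\lesssim\Omega(CH)$, for a constant $C$. Moreover
\begin{equation}\label{beta}
1+|\beta|\le Y\Bigl(1+\frac{|\beta|}{\eps|\nu|}\Bigr).
\end{equation}
For $\delta\ge\eps^2$ the rapid decay of $\widehat\psi$ absorbs every power of $Y$. So (\ref{key}) and Lemma \ref{Lcont} give
\begin{equation}\label{dy}
\Delta_N\lesssim\delta+\eps^{(d+1)/2}\sum_H(1+\delta H/\eps)^{-d}H^{-(d+1)/2}\,\Omega(CH),\qquad\eps^2\le\delta\le\eps .
\end{equation}

a) Use $\Omega(H)\lesssim H^d$ and $\delta=\eps^{2d/(d+1)}$. The sum is $O((\eps/\delta)^{(d-1)/2})$, and both terms are $O(\delta)$.

b) By a) we may assume $d\ge2$. We claim that $\Omega(H)\lesssim H^{d-1}$. If $\rho_-\ge2$, compactness of the unit sphere of $V$ gives $\omega(\xi)\lesssim(1+|\xi|)^{-1}$, and the claim follows.

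If $\rho_+\ge3$, choose a unit vector $v\in V$ and a three-dimensional subspace of $\T_2$ on which $B_v$ has an invertible matrix $B'$. Let $B''$ be the matrix of $B_\xi$ on this subspace. Then
\[
\omega(\xi+tv)\le|\det(I+iB''+itB')|^{-1/2},\qquad t\in\R .
\]
The determinant is a cubic in $t$ whose leading coefficient has modulus $|\det B'|$. Its roots satisfy $|\operatorname{Im}t|\ge1/\|B'\|$, since otherwise the matrix has positive definite Hermitian part. By H\"older's inequality,
\[
\int_\R\omega(\xi+tv)\,dt\le|\det B'|^{-1/2}\int_\R(t^2+\|B'\|^{-2})^{-3/4}\,dt<\infty
\]
uniformly in $\xi$. Fubini's theorem gives the claim. Both arguments are locally uniform in $p$.

With $\delta=\eps^2$, the sum in (\ref{dy}) is now $\lesssim\sum_H(1+\eps H)^{-d}H^{(d-3)/2}$. This is $O(1)$ for $d=2$, $O(\log N)$ for $d=3$, and $O(\eps^{-(d-3)/2})$ for $d\ge4$.

c) Here $\omega(\xi)\lesssim(1+|\xi|)^{-3/2}$ and $\Omega(H)\lesssim H^{3/2}$, so the sum is bounded.
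\end{proof}

\subsection{The rate $1/N$ for any number of degrees of freedom}\label{S44}

For $d\le3$ the loss in (\ref{dy}) comes from short vectors of $\Lambda^*$ close to $V$. A Diophantine condition makes such vectors scarce.

\begin{theorem}\label{Tdio}
Let $p\in M$ be of type $\tau$, where $(3-d)\tau<2d$.\\
a) If $\rho_-(p)\ge2$, then $\Delta_N(p)=O(1/N)$.\\
b) If $\rho_-(p)\ge3$, then $\mathcal E_N=O(N^{-1-\eta})$ for some $\eta>0$, and
\[
\sup_x\Bigl|{\Pr}_p\Bigl(\frac{G^2}{1+b(p)/(dN)}\le x\Bigr)-K_d(x)\Bigr|=O(N^{-1-\eta}).
\]
The same holds with $b(p)$ replaced by its estimate $b(\widehat q_2(n/N))$.
\end{theorem}

The condition means $\tau<1$ for $d=1$, $\tau<4$ for $d=2$, and any finite $\tau$ for $d\ge3$.

\begin{proof}
We first show that
\begin{equation}\label{count}
\#\{\nu\in\Lambda^*\setminus\{0\}:|\nu|\le2H,\ |\beta|\le\sigma\}\lesssim H^d\sigma^{d/\tau}(1+\sigma)^\kappa .
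\end{equation}
For $\sigma$ bounded below, this is a comparison of volumes. Let $\sigma$ be small. The difference of two of the vectors counted lies within $2\sigma$ of $V$. So these vectors, together with $0$, are at mutual distances $\gtrsim\sigma^{-1/\tau}$, and the same is true of their projections onto $V$. Their number is therefore $\lesssim(1+H\sigma^{1/\tau})^d$, and it is zero unless $H\sigma^{1/\tau}\gtrsim1$. This proves (\ref{count}).

Taking $\sigma=2^j\eps H$, $j\ge0$, we obtain for $m>\kappa+d/\tau$
\[
\sum_{H\le|\nu|<2H}\Bigl(1+\frac{|\beta|}{\eps|\nu|}\Bigr)^{-m}\lesssim H^d(\eps H)^{d/\tau}(1+\eps H)^\kappa .
\]
Let $\rho=\rho_-(p)$. Then $\omega(\xi)\lesssim(1+|\xi|)^{-\rho/2}\lesssim|\nu|^{-\rho/2}(1+|\beta|)^{\rho/2}$, and the last factor is absorbed by means of (\ref{beta}) on increasing $m$. Put $\gamma=d/\tau+(d-3)/2$, which is positive by hypothesis. We have
\[
(\eps/H)^{(d+1)/2}H^{-\rho/2}H^d(\eps H)^{d/\tau}=\eps^2(\eps H)^\gamma H^{1-\rho/2}.
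\]
Take $\delta=\eps^{2+2\eta}$ with $0\le\eta\le1/4$. Then $|\widehat\psi(\delta\nu/\eps)|\lesssim\eps^{-2m'\eta}Y^{-m'}$ for every $m'$. With $m'$ large and independent of $\eta$, (\ref{key}) becomes
\[
\mathcal E_N\lesssim\eps^{2+2\eta}+\eps^{2-2m'\eta}\sum_H\frac{(\eps H)^\gamma}{(1+\eps H)^{\gamma+1}}\,H^{1-\rho/2}.
\]
If $\rho\ge2$, the dyadic sum is bounded. Taking $\eta=0$ and using Lemma \ref{Lcont} proves a).

If $\rho\ge3$, fix $0<\gamma'<\min\{\gamma,1/2\}$. Then $H^{1-\rho/2}\lesssim\eps^{\gamma'}(\eps H)^{-\gamma'}$, so the sum is $O(\eps^{\gamma'})$. A small $\eta>0$ gives the bound on $\mathcal E_N$. The claim about $G^2$ follows from (\ref{bart}) and Taylor's formula, because $xK_d'(x)$ and $x^2K_d''(x)$ are bounded. Outside an event of probability $O(\eps^4)$, estimating $b$ changes the divisor by $O(\eps^3\log N)$, which does not affect the bound.
\end{proof}

The same curvature makes $V$ move as $p$ moves, so that the Diophantine condition holds generically. This gives the main result.

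\begin{theorem}\label{Tae}
Let $d\ge1$. For almost every $p\in M$ with $\rho_-(p)\ge2$, all the statistics (\ref{stat}) satisfy
\[
\sup_x|{\Pr}_p(T\le x)-K_d(x)|=O(1/N).
\]
The conclusion of Theorem \ref{Tdio} b) holds for almost every $p$ with $\rho_-(p)\ge3$.
\end{theorem}

\begin{proof}
Fix $\tau=d/2+1/4$, so that $(3-d)\tau<2d$. It suffices to show that almost every point near a given point with $\rho_-\ge2$ is of type $\tau$.

Let $t\mapsto p(t)$ be a chart of $M$, and fix a basis of $\Lambda$. Describe $\nu\in E$ by the values of the functional $\ip{\nu}{\cdot}$ on this basis. Then $\Lambda^*$ becomes $\Z^\kappa$ for every $t$. After reordering the basis, $V$ becomes locally a graph $\{(x,A(t)x):x\in\R^d\}$ with $A$ smooth, and $\dist((x,x'),V)$ is comparable to $|x'-A(t)x|$.

For $x\ne0$, let $\ell_t=\ip{v}{\cdot}$ be the functional with coordinates $(x,A(t)x)$. It annihilates each $\partial_jp(t)$. Differentiating this identity gives
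\[
(\partial_i\ell_t)(\partial_jp)=-\ell_t(\partial_i\partial_jp)=-B_v(\partial_ip,\partial_jp).
\]
Hence $t\mapsto A(t)x$ has rank at least two. By compactness of the unit sphere, we may restrict $t$ to a small cube with the following property. For each unit vector $x$, some two components of $A(t)x$, as functions of some two coordinates of $t$ with the others frozen, form an injective map whose Jacobian is bounded away from zero uniformly.

Now let $x\in\Z^d\setminus\{0\}$ and $\sigma\le1$. The corresponding planar map has Jacobian $\gtrsim|x|^2$, and its image meets $O(|x|^2)$ discs of radius $\sigma$ with integer centers. Thus the set of $t$ with $\dist(A(t)x,\Z^{\kappa-d})\le\sigma$ has measure $O(\sigma^2)$. Since $\sum_x|x|^{-2\tau}<\infty$, the Borel--Cantelli lemma shows that, for almost every $t$, this distance exceeds $|x|^{-\tau}$ for all but finitely many $x$. For almost every $t$ it is also nonzero for all $x\ne0$. The nonzero lattice vectors with $x=0$ stay at distance $\gtrsim1$ from $V$. So $p(t)$ is of type $\tau$.
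\end{proof}

\subsection{Lower bounds}\label{S45}

Let $\Psi\in C_c^\infty(0,\infty)$ with $|\Psi|\le1$. Integration by parts gives
\begin{equation}\label{dual}
|\E\,\Psi(\sqrt T)-\E\,\Psi(\chi_d)|\le\Delta_N\,\|\Psi'\|_{1},
\end{equation}
and (\ref{loc}) and (\ref{poi}) give
\begin{equation}\label{ser}
\E\,\Psi(\sqrt T)=\sum_{\nu\in\Lambda^*}e(N\alpha_\nu)I(\nu)+O(\eps^4),\qquad
I(\nu)=\int\Psi(|w|)\,g_\eps\,e(-\ip{\nu}{\Gamma_\eps}/\eps)\,dw\,dy .
\end{equation}
We use the principles of stationary and nonstationary phase in their standard form \cite[Chapter VIII]{St}. The first theorem shows that the exponents obtained above are exact.

\begin{theorem}\label{Tlow}
a) For $G^2$, if $b(p)\ne0$, then $\Delta_N(p)\gtrsim1/N$.\\
b) In the goodness-of-fit case with $d\le3$, suppose that $\rho_-(p)\ge1$ and $V\cap\Lambda^*\ne\{0\}$. Then $\sup_U\Delta_N\gtrsim N^{-(d+1)/4}$ for every neighborhood $U$ of $p$ in $M$.
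\end{theorem}

\begin{proof}
a) For fixed $\Psi$, the terms $\nu\ne0$ in (\ref{ser}) are negligible. By (\ref{bart}), the difference in (\ref{dual}) equals
\[
\eps^2\,\frac{b(p)}{d}\int\Psi'(R)R^2K_d'(R^2)\,dR+O(\eps^3),
\]
and $\Psi$ can be chosen so that the integral is nonzero.

b) Fix $0\ne\nu_0\in V\cap\Lambda^*$, and let $S$ be the finite set of $\nu\in V\cap\Lambda^*$ with $|\nu|=|\nu_0|$. For fixed $h\in V^\perp$, take $p_h=p+\Gamma(0,\eps h)\in M$ as the true parameter, keeping the coordinates centered at $p$. Then (\ref{ser}) holds with $D_{Kull}(\cdot,p_h)$ in the definition of $f_\eps$. The new $g_\eps$ is $\mathcal S$-bounded and tends to $\varphi(w)\varphi(y-h)$.

Let $\Psi(R)=\Psi_0(R)e(|\nu_0|R/\eps)$, with $0\le\Psi_0\le1$ fixed in $C_c^\infty(0,\infty)$. Then $\|\Psi'\|_1\lesssim1/\eps$ and $\E\,\Psi(\chi_d)=O(\eps^4)$. A lattice vector $\nu\notin S$ is at distance $\gtrsim1+|\nu|$ from the sphere of radius $|\nu_0|$ in $V$. Choose the support of $\vartheta$ so small that $\Gamma_\eps'$ is sufficiently close to the identity. Then $|\nu_0||w|-\ip{\nu}{\Gamma_\eps}$ has gradient $\gtrsim1+|\nu|$ and higher derivatives $O(1+|\nu|)$ on the support of the integrand. So the terms $\nu\notin S$ sum to $O(\eps^4)$.

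For $\nu\in S$, put $v=\nu/|\nu|$ and $w=Ru$ with $|u|=1$. After integration over $y$, the phase is $|\nu_0|R(1-\ip{v}{u})/\eps$ and the amplitude has bounded derivatives. Integrate by parts in $R$ away from $u=v$, and use stationary phase in $u$ near $v$. This gives
\[
I(\nu)=\eps^{(d-1)/2}\Bigl(c_1\int\Psi_0(R)R^{(d-1)/2}e^{-R^2/2}A_\nu(R,h)\,dR+o(1)\Bigr),
\]
where $c_1\ne0$ is the same for all $\nu\in S$, and
\[
A_\nu(R,h)=\int\varphi(y-h)\,e(-\ip{\nu}{Q_0(Rv,y)})\,dy .
\]
The polynomials $y\mapsto\ip{\nu}{Q_0(v,y)}$ have Hessians $B_\nu$, which are distinct because $\rho_-\ge1$. Their exponentials are therefore linearly independent. So are the functions $A_\nu(1,\cdot)$, since convolution with $\varphi$ is injective on bounded functions.

Choose $h_1,\dots,h_{|S|}$ so that the matrix $(A_\nu(1,h_j))$ is invertible. Concentrate $\Psi_0$ near $1$ so that the matrix of the integrals over $R$ is invertible too. The coefficients $e(N\alpha_\nu)$ have modulus one and do not depend on $h$. Hence, for each large $N$, $|\E\,\Psi(\sqrt T)|\gtrsim\eps^{(d-1)/2}$ under at least one $p_{h_j}$. Now apply (\ref{dual}).
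\end{proof}

The second theorem concerns the hypotheses of Theorems \ref{Tdio} and \ref{Tae}.

\begin{theorem}\label{Tone}
Consider the goodness-of-fit case with $d=1$, and put $s=\kappa-1$. Let $v$ be a unit vector of $V$. Suppose that $s=1$ and $B_v\ne0$, or that $s=2$ and $B_v$ has eigenvalues of opposite signs. If, for some $\tau>0$, infinitely many $\nu\in\Lambda^*$ satisfy $|\beta|\lesssim|\nu|^{-\tau}$, then
\[
\limsup_{N\to\infty}N^{\frac12+\frac{s+2}{4(1+\tau)}}\,\Delta_N(p)>0 .
\]
\end{theorem}

\begin{proof}
Identify $V$ with $\R$ by means of $v$. Take such vectors $\nu$ with $\xi\to+\infty$, and sample sizes $N\asymp\xi^{2+2\tau}$. Then $\eps\xi\asymp\xi^{-\tau}$, and $l=\beta/(\eps\xi)$ is bounded. The function $y\mapsto\ip{l}{y}+Q_0(w,y)$ has a unique critical point $y(w)$, with critical value $u_0+u_1w+u_2w^2$. The coefficients are bounded, $u_2$ is a constant, and $u_0=-\frac12\ip{l}{B_v^{-1}l}$ is proportional to $N$ for fixed $\nu$. With a fixed nonzero $\Psi_0$ as above, put
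\[
\Psi(R)=\Psi_0(R)\,e\bigl(\xi R/\eps+\xi(u_1R+u_2R^2)\bigr).
\]
Then $\|\Psi'\|_1\lesssim\xi/\eps$ and $\E\,\Psi(\chi_1)=O(\eps^4)$.

Split each $I(\nu')$ into the parts $I_\pm(\nu')$ over $\pm w>0$. For $|\nu'|>4\xi$ the whole phase has gradient $\gtrsim|\nu'|/\eps$, and these terms sum to $O(\eps^4)$. For the $O(\xi^\kappa)$ other vectors, the phase is $\ip{\pm\nu-\nu'}{w+y}/\eps$ plus a function whose derivatives are $O(\xi)$ times a polynomial. Unless $\nu'=\pm\nu$, each integration by parts against the linear term gains $\eps\xi\asymp\xi^{-\tau}$. Up to $o(\xi^{-s/2})$, only $I_+(\nu)$ and $I_-(-\nu)$ remain.

In these two terms $\xi Q_\eps=\xi Q_0+\eps\xi Q_\eps^\sharp$, with $\eps\xi\to0$. Let $\varsigma\in\{0,\pm1\}$ be the signature of $B_v$. Stationary phase in $y$ gives
\begin{align*}
\xi^{s/2}|\det B_v|^{1/2}I_+(\nu)&=e(-\xi u_0-\varsigma/8)\int\Psi_0(R)\,\varphi(R,y(R))\,dR+o(1),\\
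\xi^{s/2}|\det B_v|^{1/2}I_-(-\nu)&=e(\xi u_0+\varsigma/8)\int\Psi_0(R)\,\varphi(-R,y(-R))\,e(2\xi u_2R^2)\,dR+o(1).
\end{align*}
The first integral is $\gtrsim1$. The second is positive if $u_2=0$ and is $o(1)$ otherwise. Therefore
\[
\operatorname{Re}\E\,\Psi(\sqrt T)=\xi^{-s/2}\bigl(A_N\cos2\pi\theta_N+o(1)\bigr),\qquad A_N\gtrsim1,\quad\theta_N=N\alpha_\nu-\xi u_0-\varsigma/8 .
\]
For the same $\nu$ we have $\theta_{2N}=2\theta_N+\varsigma/8$. The periodic functions $\cos2\pi\theta$ and $\cos2\pi(2\theta+\varsigma/8)$ have no common zero. So for one of the sample sizes $N$ and $2N$, (\ref{dual}) bounds the distance below by a multiple of $\eps\xi^{-1-s/2}$, which is the stated order.
\end{proof}

\begin{remark}
Consider the trinomial model $p_1p_3=p_2^2$. Here $v\propto(1,-2,1)^T$ and $s=1$, and (\ref{curv}) gives $\rho_-=1$. By Dirichlet's approximation theorem, Theorem \ref{Tone} applies with $\tau=1$ at every $p$. Hence $\Delta_N(p)$ is never $o(N^{-7/8})$, and rank two cannot be replaced by rank one in Theorem \ref{Tae}.
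\end{remark}

\section{Application: Independence, quasi-symmetry and marginal homogeneity}\label{S5}

\subsection{Curvature of the usual models}

In this section the sampling is Poisson or multinomial. The rank condition holds automatically in the usual comparisons of hierarchical models.

\begin{theorem}\label{Thier}
Let $M_2\subset M_1$ be hierarchical loglinear models. Suppose that every term of $M_1$ absent from $M_2$ involves at least $\ell\ge2$ factors, and that all its proper subterms belong to $M_2$. Then $\rho_-\ge2^\ell-2$ everywhere.

Now impose $r$ further linear constraints on the margins fitted by $M_2$. If they are imposed on both models, then $\rho_-\ge2^\ell-2-2r$. If they are imposed on $M_2$ only, then $\rho_+\ge2^\ell-2-2r$.
\end{theorem}

\begin{proof}
All points are regular, because $\col(L_j)\subset\col(X_j)$. Let $0\ne v\in V$. The margins of $v$ belonging to terms of $M_2$ vanish, since $X_2^Tv=0$. On the other hand $v=D_pu$ with $u\in\col(X_1)$, and $\sum v_iu_i=|v|^2>0$. So for some new term $S$, the $S$-margin of $v$ is nonzero at some cell $x$.

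For $\emptyset\ne A\subsetneq S$, let $u_A$ be the indicator of the cells that agree with $x$ on $A$. The sum $\sum_iv_iu_{A,i}u_{A',i}$ is nonzero exactly when $S\setminus A'\subset A$. After reordering, these sums form a triangular matrix of order $2^{|S|}-2$ with nonzero diagonal. Under multinomial sampling we subtract from $u_A$ a constant so that $D_pu_A\in\T_2$, which does not change the sums. Now (\ref{curv}) gives the first claim.

The further constraints remove from $\T_2$ an $r$-dimensional orthogonal summand. If they are imposed on both models, the same summand is removed from $\T_1$ and $V$ is unchanged. Otherwise $V$ is enlarged. For $v$ in the original space $V$ we still have $v^\circ=v$, and restriction to codimension $r$ lowers the rank of $B_v$ by at most $2r$.
\end{proof}

For example, the test of no three-factor interaction in a $2\times2\times2$ table has $d=1$ and $\rho_-\ge6$, so both conclusions of Theorem \ref{Tae} hold. If marginal homogeneity is imposed on both models ($r=2$), the rate is still $1/N$ almost everywhere. For two-way tables we obtain the following.

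\begin{corollary}
Consider the test of independence in a multinomial $I\times J$ table, $2\le I\le J$.\\
a) For almost every pair of marginal distributions, $\Delta_N=O(1/N)$, and $\Delta_N\asymp1/N$ for $G^2$.\\
b) Let $U\subset M$ be compact with nonempty interior. Then $\sup_U\Delta_N$ has exact order $N^{-1/2}$ for the $2\times2$ table and $N^{-3/4}$ for the $2\times3$ table. It lies between multiples of $N^{-1}$ and $N^{-1}\log N$ for the $2\times4$ table, and it is $O(1/N)$ for all other tables.\\
c) For the $2\times2$ table put $\delta_j=\dist\bigl(j(p_{1\bullet},p_{\bullet1}),\Z^2\bigr)$, $j\ge1$. If $\delta_j\gtrsim j^{-\tau}$ for some $\tau<1$, then $N\Delta_N(p)$ is bounded. If $\delta_j\le j^{-\tau}$ infinitely often for some $\tau>1$, it is unbounded.
\end{corollary}

\begin{proof}
Theorem \ref{Thier} gives $\rho_-\ge2$, so the upper bounds in a) and b) follow from Theorems \ref{Tae} and \ref{Tunif}. Williams \cite{W} showed that
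\[
\E\,G^2=d+\frac1{6N}\Bigl(\sum_ip_{i\bullet}^{-1}-1\Bigr)\Bigl(\sum_jp_{\bullet j}^{-1}-1\Bigr)+o(1/N).
\]
Here $G^2$ has its usual finite value on tables with empty cells, so $G^2\lesssim N$. Stirling's formula and (\ref{poi}), applied to $f_\eps|W_\eps|^2$, give $\E\,G^2=\int|w|^2g_\eps+O(\eps^4)$. Thus $b>0$, and Theorem \ref{Tlow} a) applies.

Rational points are dense in $M$. At such a point $V=\ker X_2^T$ and $\Lambda^*$ are both rational, so Theorem \ref{Tlow} b) gives the lower bounds in b).

For c), use $(z_{11},z_{1\bullet},z_{\bullet1})$ as coordinates on $\Lambda$. Then $V$ is spanned by the functional $z_{11}-p_{\bullet1}z_{1\bullet}-p_{1\bullet}z_{\bullet1}$. By the proof of Theorem \ref{Thier}, $B_v$ has an invertible matrix with zero diagonal, so it is indefinite. Apply Theorems \ref{Tdio} and \ref{Tone}.
\end{proof}

\begin{remark}
The simulation study of \cite{MP} includes the goodness-of-fit test of quasi-symmetry in an $I\times I$ table, for which $d=(I-1)(I-2)/2$. Here $V$ consists of the antisymmetric matrices with zero row sums, and $\col(X_2)$ of the matrices $u_{ij}=s_{ij}+x_i-x_j$ with $s$ symmetric. The form (\ref{curv}) is
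\[
4\sum_{i<j}v_{ij}s_{ij}(x_i-x_j),
\]
and the constants lie in its kernel. The support of $v\ne0$ contains a cycle, so the differences $x_i-x_j$ that occur span at least two dimensions. Hence $\rho_-\ge4$. The rate is $1/N$ almost everywhere for $I=3$. It is $1/N$ uniformly on compact sets for $I\ge4$, which includes the simulated case $I=4$, $d=3$.

By contrast, symmetry and marginal homogeneity are linear in $p$, so $B_v=0$. For $I=2$ the event $n_{12}=n_{21}$ gives $T$ an atom at $0$ of order $N^{-1/2}$, at every $p$.
\end{remark}

\subsection{Conclusions}

Nested LMLC with the same $d$ share the limit $\chi^2_d$, but the accuracy of this limit depends on the curvature of the null model. Rank two gives the order $1/N$ at almost every parameter, even with one degree of freedom, while the worst-case exponent is $\min\{1,(d+1)/4\}$. The constants are not explicit, and for $d\le2$ those of Theorem \ref{Tae} cannot in general be uniform in $p$. We have not determined whether the logarithm is needed for $d=3$. For flat null models we obtain only Theorem \ref{Tunif} a), so the result of \cite{GU} for simple hypotheses is complementary to ours.

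\end{document}
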